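\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumerate}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\operatorname{med}}
\allowdisplaybreaks

\begin{document}

\title[Link functions for Poisson point processes]{Sharp conditions on the link function in non-parametric Bayesian estimation for Poisson point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the Lipschitz condition on the link can be relaxed in the posterior contraction theorem of Gugushvili and Spreij. Let the link be positive and locally Lipschitz, and let the true latent function take values in an open interval on which the link has a Lipschitz inverse. Then the theorem holds for all continuous Gaussian processes and all such true functions if and only if, for each intensity level attained on that interval, the slope of the link is bounded on the preimage of a neighbourhood of the level. We then consider Brownian motion with a normal initial value, a $1/2$-H\"older latent function, and links bounded away from zero and infinity with slope $O(|t|^q).$ The worst-case Hellinger contraction rate is exactly $n^{-(3-q)/12}$ for $0<q<3,$ and consistency can fail for $q\geq 3.$
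\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $\mathcal{X}$ be a compact metric space with a Borel probability measure $\mu.$ Suppose that $X^{(n)}=(X_1,\ldots,X_n)$ are independent Poisson point processes on $\mathcal{X}$ whose intensity function $\lambda_0$ with respect to $\mu$ is unknown and bounded away from zero. The superposition $N=X_1+\cdots+X_n$ is a sufficient statistic, and the likelihood ratio of an intensity $\lambda$ against $\lambda_0$ is
\begin{equation*}
R_n(\lambda)=\exp\left(\int\log\frac{\lambda}{\lambda_0}\dd N-n\int(\lambda-\lambda_0)\dd\mu\right).
\end{equation*}
A common way to obtain a prior for $\lambda_0$ is to pass a Gaussian process $W$ through a non-negative link function $g.$ The link is exponential in \cite{moller98}, logistic in \cite{adams09} and quadratic in \cite{lloyd15}. We write $\Pi$ for the law of $W$ and put $\lambda_w=g\circ w.$ The posterior is then
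\begin{equation*}
\Pi(E|X^{(n)})=\frac{1}{D_n}\int_E R_n(\lambda_w)\dd\Pi(w),\qquad D_n=\int R_n(\lambda_w)\dd\Pi(w).
\end{equation*}

\cite{gs13} show in their Theorem 3 that this posterior contracts at the rate given by the concentration function of $W,$ provided that $g$ is Lipschitz, invertible and bounded away from zero. They point out in their Remark 3 that these assumptions are not necessary, and in their Remark 4 they leave open whether the exponential link gives a worse rate. Later work treats particular links or particular processes. \cite{kirichenko15} obtain near-optimal rates for a randomly rescaled field with a smooth bounded link, and \cite{grant19} obtain a polynomially slower upper bound for the square link. \cite{dolmeta25} admit all locally Lipschitz bijections in a model with covariates, but shrink the process by a power of $n,$ which confines it to a bounded set. \cite{dolera26} treat the exponential link for Gaussian series priors. In density estimation the normalised exponential link is covered by \cite{vdv08}. We are not aware of a published necessary condition on the link.

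In this paper we find such a condition, and show that it is sufficient as well. Call a level $y>0$ \emph{tame} if, for some $\eta>0,$ the truncated link
\begin{equation*}
t\mapsto\med\{y-\eta,\,g(t),\,y+\eta\}
\end{equation*}
is Lipschitz on the whole of $\rr.$ Here $\med$ denotes the median. For a locally Lipschitz link this says that $g'$ is essentially bounded on the preimage of a neighbourhood of $y.$ Our results are as follows.
\begin{enumerate}[(i)]
\item If all values of $\lambda_0$ are tame, the rate of \cite{gs13} holds for every Gaussian process with continuous paths (Theorem \ref{suff}). This covers the exponential link, and every other monotone locally Lipschitz link, however fast it grows.
\item Suppose that a positive, locally Lipschitz link attains a level that is not tame at a point near which it has a Lipschitz inverse. Then that rate fails for some Gaussian process and some true intensity (Theorem \ref{iff}). It does not matter how slowly the slopes diverge.
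\item For Brownian motion with a normal initial value we compute the loss exactly (Theorem \ref{bm}). Let $g$ be bounded away from zero and infinity, with slope $O(|t|^q),$ and let $\lambda_0=g\circ w_0$ with $w_0$ H\"older of order $1/2.$ For $0<q<3$ the rate $n^{-1/4}$ deteriorates to $n^{-(3-q)/12}$ in the worst case, and no further. For $q\geq3$ the posterior can be inconsistent.
\end{enumerate}

The lower bounds rest on a mechanism that goes back to the counterexample in \cite{barron99}; see \cite{bariletto25} for a recent discussion. A mixture of rapidly oscillating alternatives can be close to the truth, although each of them is far from it. In our setting the Gaussian process supplies the mixture, and the steep parts of the link supply the oscillation. The upper bound in (iii) is faster than the one that covering numbers give. It uses a chi-square test of the kind studied in \cite{ingster87} and \cite{ingster07}.

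Section \ref{results} contains the two general theorems, and Section \ref{priors} deals with concrete priors. The technical lemmas are proved in Appendix \ref{appendix}.

\section{Main results}
\label{results}

We measure the error by
\begin{equation*}
d(\lambda,\lambda')=\|\sqrt{\lambda}-\sqrt{\lambda'}\|_{L_2(\mu)}.
\end{equation*}
The Hellinger distance $\rho$ between the laws of the corresponding point processes, which is used in \cite{gs13}, satisfies $\rho^2=2(1-e^{-d^2/2}).$ Hence $d$ and $\rho$ give the same rates. We write $\ex_\lambda$ for expectation under the intensity $\lambda,$ and $\ex_0,\pp_0$ for expectation and probability under $\lambda_0.$ The letters $c$ and $C$ denote positive constants that may change from line to line.

Throughout, $W$ is a zero-mean Gaussian process with continuous paths and reproducing kernel Hilbert space $\mathbb{H}.$ The function $w_0$ belongs to the support of $W$ in $(\mathcal{C}(\mathcal{X}),\|\cdot\|_\infty),$ and $\lambda_0=g\circ w_0.$ The concentration function is
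\begin{equation*}
\phi_{w_0}(\eps)=\inf_{h\in\mathbb{H}:\|h-w_0\|_\infty<\eps}\tfrac12\|h\|_{\mathbb{H}}^2-\log\Pi(\|w\|_\infty<\eps).
\end{equation*}
We consider sequences for which
\begin{equation}
\label{phi}
\eps_n\to0,\qquad n\eps_n^2\to\infty,\qquad \phi_{w_0}(\eps_n)\leq n\eps_n^2\quad\text{for all large }n,
\end{equation}
and ask whether, for some $M>0,$
\begin{equation}
\label{rate}
\ex_0\,\Pi\big(d(\lambda_w,\lambda_0)>M\eps_n\,\big|\,X^{(n)}\big)\to0.
\end{equation}
We shall use Theorem 2.1 of \cite{vdv08}, in the form given in \cite{gs13}.

\begin{thm}[\cite{vdv08}]
\label{vdv}
Assume \eqref{phi} and let $C_1>1.$ For all large $n$ we have $\Pi(\|w-w_0\|_\infty<2\eps_n)\geq e^{-n\eps_n^2}.$ Moreover, there is a measurable set $\Theta_n$ with $\Pi(\Theta_n^c)\leq e^{-C_1n\eps_n^2}$ that can be covered by $e^{6C_1n\eps_n^2}$ uniform balls of radius $3\eps_n.$
\end{thm}

The next lemma collects two standard facts, cf.\ \cite{ghosal00}. The use of the first one for lower bounds follows \cite{castillo08}.

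\begin{lemma}
\label{standard}
\begin{enumerate}[(i)]
\item For every $u>0,$ measurable set $E$ and test $\psi,$
\begin{equation}
\label{negl}
\ex_0\big[\Pi(E|X^{(n)})1_{\{D_n\geq e^{-u}\}}\big]\leq\ex_0\psi+e^{u}\int_E\ex_{\lambda_w}(1-\psi)\dd\Pi(w).
\end{equation}
\item Let $\eps_n\to0$ and $n\eps_n^2\to\infty.$ If $\Pi(\|\lambda_w-\lambda_0\|_\infty\leq C\eps_n)\geq e^{-n\eps_n^2},$ then $\pp_0(D_n\geq e^{-C'n\eps_n^2})\to1$ for some constant $C'.$
\end{enumerate}
\end{lemma}

Given $u=u_n\to\infty,$ we call sets $E=E_n$ \emph{negligible} if the left-hand side of \eqref{negl} tends to zero. This is so if $\Pi(E)=O(e^{-2u}).$ It is also so if there are tests with $\ex_0\psi\to0$ whose error of the second kind is $O(e^{-2u})$ uniformly on $E.$

We begin with the sufficient condition.

\begin{thm}
\label{suff}
Let $g:\rr\to[0,\infty)$ be continuous. Suppose that all values of $\lambda_0=g\circ w_0$ are positive and tame. Then \eqref{phi} implies \eqref{rate}.
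\end{thm}

\begin{proof}
The range of $\lambda_0$ is compact, and a further truncation of a Lipschitz function is Lipschitz. Hence there are $L<\infty$ and $0<\eta<\frac12\min\lambda_0$ such that the functions
\begin{equation*}
\widetilde\lambda_w(x)=\med\{\lambda_0(x)-\eta,\,\lambda_w(x),\,\lambda_0(x)+\eta\}
\end{equation*}
satisfy $\|\widetilde\lambda_w-\widetilde\lambda_v\|_\infty\leq L\|w-v\|_\infty$ for all $w,v.$ Take $n$ so large that $3L\eps_n\leq\eta/2.$ If $\|w-w_0\|_\infty<2\eps_n,$ the truncation is inactive and $\|\lambda_w-\lambda_0\|_\infty\leq2L\eps_n.$ By Theorem \ref{vdv} and Lemma \ref{standard} (ii), $\pp_0(D_n\geq e^{-u})\to1$ for $u=C'n\eps_n^2.$ Take $C_1>\max(1,2C')$ in Theorem \ref{vdv}, so that $\Theta_n^c$ is negligible.

Let $v$ be the centre of one of the balls covering $\Theta_n.$ Put $r=(\widetilde\lambda_v/\lambda_0)^{1/2}$ and $S_v=R_n(r\lambda_0).$ Testing against an intermediate intensity in this way is a device from \cite{birge07}. We have $\ex_0S_v=1$ and $\ex_{\lambda_w}S_v^{-1}=\exp(n\int I\dd\mu),$ where
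\begin{align*}
I&=(r^{-1}-1)\lambda_w+(r-1)\lambda_0\\
&=-(r-1)^2\lambda_0-(1-r^{-1})(\widetilde\lambda_w-\widetilde\lambda_v)-(1-r^{-1})(\lambda_w-\widetilde\lambda_w).
\end{align*}
Suppose that $\|w-v\|_\infty\leq3\eps_n.$ The second term is then at most $\frac12(r-1)^2\lambda_0+C\eps_n^2.$ At a point where $\lambda_w>\widetilde\lambda_w$ we have $\widetilde\lambda_w=\lambda_0+\eta,$ so that $\widetilde\lambda_v\geq\lambda_0+\eta/2$ and $1-r^{-1}\geq c.$ In the same way, $1-r^{-1}\leq-c$ where $\lambda_w<\widetilde\lambda_w.$ The third term is therefore at most $-c|\lambda_w-\widetilde\lambda_w|.$ Since $(\sqrt{y}-\sqrt{y'})^2\leq|y-y'|$ and $d(\widetilde\lambda_w,\widetilde\lambda_v)\leq C\eps_n,$ the triangle inequality gives
\begin{equation*}
\int I\dd\mu\leq-\tfrac12d^2(\widetilde\lambda_v,\lambda_0)-c\,d^2(\lambda_w,\widetilde\lambda_w)+C\eps_n^2\leq-c\,d^2(\lambda_w,\lambda_0)+C\eps_n^2.
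\end{equation*}

Let $\psi$ reject when $\max_vS_v>e^{7C_1n\eps_n^2}.$ By Markov's inequality, $\ex_0\psi\leq e^{-C_1n\eps_n^2}.$ For $w\in\Theta_n$ with $d(\lambda_w,\lambda_0)>M\eps_n,$ the same inequality gives
\begin{equation*}
\ex_{\lambda_w}(1-\psi)\leq\exp\big((7C_1+C-cM^2)n\eps_n^2\big).
\end{equation*}
This is at most $e^{-2u}$ when $M$ is large, so these $w$ form a negligible set.
\end{proof}

To prove the converse we need lower bounds on $D_n$ that do not come from the prior mass near the truth. They are provided by the following lemma, which says that a Cox process with a rapidly mixing intensity is close to a Poisson process.

\begin{lemma}
\label{cox}
Let $(F_t)_{t\in[0,1]}$ be a process with piecewise continuous paths, adapted to a filtration $(\mathcal{F}_t).$ Suppose that $|F_t|\leq r\leq1/2,$ and that for a non-increasing function $\beta,$
\begin{equation*}
\big|\ex[F_t|\mathcal{F}_s]\big|\leq\beta(t-s),\qquad0\leq s<t\leq1.
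\end{equation*}
Let $N$ be an independent Poisson process on $[0,1]$ with constant intensity $\nu\geq r^{-2},$ and put
\begin{equation*}
D=\ex_F\exp\left(\int\log(1+F)\dd N-\nu\int_0^1F_t\dd t\right),
\end{equation*}
where $\ex_F$ integrates over $F$ only. Then, with an absolute constant $C,$
\begin{equation*}
\ex[-\log D]\leq C\nu^2r^2\int_0^{1/(\nu r^2)}\beta(v)^2\dd v,\qquad\operatorname{Var}(\log D)\leq4\nu r^2.
\end{equation*}
\end{lemma}

Our main result is the following characterisation.

\begin{thm}
\label{iff}
Let $g:\rr\to(0,\infty)$ be locally Lipschitz. Let $J$ be an open interval on which $|g(s)-g(t)|\geq\underline g|s-t|$ for some $\underline g>0.$ The following are equivalent.
\begin{enumerate}[(i)]
\item Every level in $g(J)$ is tame.
\item For all $(\mathcal{X},\mu),$ all $W$ and all $w_0$ with values in $J,$ condition \eqref{phi} implies \eqref{rate}.
\end{enumerate}
If (i) fails, then on $[0,1]$ with Lebesgue measure there are a process $W,$ a function $w_0$ with values in $J,$ a sequence satisfying \eqref{phi} and integers $n_j\to\infty$ such that
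\begin{equation}
\label{fail}
\ex_0\,\Pi\big(d(\lambda_w,\lambda_0)\leq j\eps_{n_j}\,\big|\,X^{(n_j)}\big)\to0.
\end{equation}
\end{thm}

\begin{proof}
Theorem \ref{suff} shows that (i) implies (ii), so it remains to prove \eqref{fail}. The idea is that a steep part of $g$ amplifies a small difference in $W,$ and so explains a small step in $\lambda_0$ at a low prior cost. It amplifies the noise in $W$ as well, but the data hardly notice this.

Let $z_*\in J$ be such that $g(z_*)$ is not tame. After shrinking $J$ around $z_*,$ we may assume that $J$ is bounded. Then $g$ is Lipschitz on $J,$ with constant $\overline g$ say, and bounded away from zero and infinity there. There are points $t$ of differentiability of $g$ with $g(t)$ arbitrarily close to $g(z_*)$ and $|g'(t)|$ arbitrarily large. For these, $g(t)=g(z)$ for some $z\in J$ close to $z_*.$

\emph{Step 1: the construction.} Choose $m_1\leq1/2$ with $[z_*-2m_1,z_*+2m_1]\subset J.$ At stage $j$ the number $m=m_j$ is given. We first choose $t_j$ and $z_j$ with
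\begin{equation*}
g(t_j)=g(z_j),\qquad|z_j-z_*|\leq m,\qquad L=|g'(t_j)|\text{ large}.
\end{equation*}
We then choose $n=n_j$ large, and put
\begin{equation*}
\sigma=\sigma_j=n^{-2/5},\qquad U=n\sigma^2=n^{1/5},\qquad k=\lceil L^7U\rceil,\qquad m_{j+1}=n^{-2}/2.
\end{equation*}
In this proof $c$ and $C$ do not depend on $j,$ while $C_j$ may depend on everything chosen before $n_j.$ Limits and $o(\cdot)$ terms refer to $n_j\to\infty$ with those choices fixed. They are uniform in the choices made at later stages.

Divide $[m,2m]$ into $2k$ equal cells. The \emph{core} of a cell is the concentric interval of relative length $1-n^{-2}.$ Let $\chi_{ij}$ be a continuous function with values in $[0,1]$ that equals one on the core of the $i$th cell and vanishes outside that cell. Put $\chi_j=\sum_{i\leq2k}\chi_{ij}$ and $\chi_j^+=\sum_{i\leq k}\chi_{ij}.$ With independent standard normal variables $\xi,\zeta_j,\zeta_j',\xi_{ij},$ define
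\begin{gather*}
W_j=m\zeta_j\chi_j+n^{-1/2}\zeta_j'\chi_j^++\sigma\sum_{i=1}^{2k}\xi_{ij}\chi_{ij},\\
W=\xi+\sum_jW_j,\qquad w_0=z_*+\sum_j\big((z_j-z_*)\chi_j+\sigma_j\chi_j^+\big).
\end{gather*}
For large $n$ we have $\sigma\leq m,$ $m_{j+1}\leq m/4$ and $\ex\|W_j\|_\infty\leq3m.$ Thus both series converge uniformly, $W$ has continuous paths and $w_0$ has values in $J.$ The partial sums of $w_0$ lie in $\mathbb{H},$ so $w_0$ is in the support of $W.$ The stages after the $j$th are supported in $[0,n^{-2}],$ and
\begin{equation}
\label{tail}
\pp\Big(\Big\|\sum_{i>j}W_i\Big\|_\infty\leq\sigma/2\Big)\geq\tfrac12.
\end{equation}
Furthermore, when $L$ is large,
\begin{equation}
\label{maxxi}
\pp\Big(\max_{i\leq2k}|\xi_{ij}|\leq L^{1/4}\Big)\geq\exp\big(-8ke^{-\sqrt L/2}\big)\geq e^{-U/L^2}.
\end{equation}

Let $G^+$ and $G^-$ be the unions of the first $k$ and the last $k$ cores. Each has measure at least $m/3.$ On the $i$th core, $W=V^\pm+\sigma\xi_{ij},$ where $V^-=\xi+m\zeta_j$ and $V^+=V^-+n^{-1/2}\zeta_j'.$ On $G^\pm$ the true intensity equals $y^\pm,$ where $y^-=g(z_j)$ and $y^+=g(z_j+\sigma).$ Hence
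\begin{equation}
\label{step}
\underline g\sigma\leq|y^+-y^-|\leq\overline g\sigma.
\end{equation}

\emph{Step 2: the concentration function.} Put $\eps=3L^{1/4}\sigma.$ The $j$th partial sum $h$ of $w_0$ satisfies $\|h-w_0\|_\infty\leq n^{-2}$ and $\|h\|_{\mathbb{H}}^2\leq C_j+U.$ Call $\xi,\zeta_j,\zeta_j'$ and the variables of the earlier stages the \emph{coarse} variables. There are at most $C_j$ of them. If all are at most $1/n$ in absolute value, and the events in \eqref{tail} and \eqref{maxxi} occur, then $\|W\|_\infty<\eps.$ Therefore, for large $n,$
\begin{equation*}
\phi_{w_0}(\eps)\leq U/2+U/L^2+C_j\log n\leq n\eps^2.
\end{equation*}
We define $\eps_{n'}=\eps$ for $n_j\leq n'<n_{j+1}.$ If the $n_j$ grow fast enough, \eqref{phi} holds.

\emph{Step 3: a lower bound on $D_n.$} Put $t^-=t_j$ and $t^+=t_j+(y^+-y^-)/g'(t_j).$ Let $\mathcal{E}$ be the event that the events in \eqref{tail} and \eqref{maxxi} occur and that each coarse variable is within $1/n$ of a target value. For $\xi$ and the variables of the earlier stages, the targets are the coefficients that reproduce $w_0.$ For $\zeta_j$ the target is $(t_j-z_*)/m.$ For $\zeta_j'$ it is $\sqrt n(t^+-t^-),$ which is at most $\overline g\sqrt U/L$ in absolute value. Hence
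\begin{equation*}
\pp(\mathcal{E})\geq n^{-C_j}e^{-CU/L^2}.
\end{equation*}

Let $\lambda^*$ equal $g(t^\pm+\sigma\xi_{ij})$ on the $i$th core, and $\lambda_0$ off $G^+\cup G^-.$ On $\mathcal{E}$ we have $\|W\|_\infty\leq C_j,$ and $|\lambda_W-\lambda^*|\leq C_j/n$ outside a deterministic set of measure at most $2n^{-2}.$ With probability tending to one, $N$ has no points in that set and at most $Cn$ points in all. In that case $R_n(\lambda_W)\geq e^{-C_j}R_n(\lambda^*)$ on $\mathcal{E},$ and so
\begin{equation*}
D_n\geq e^{-C_j}\,\pp(\mathcal{E})\,D^+D^-.
\end{equation*}
Here $D^\pm$ is the likelihood ratio of $\lambda^*$ on $G^\pm,$ averaged over independent normal variables $\xi_{ij}$ conditioned on $|\xi_{ij}|\leq L^{1/4}.$

Since $g$ is differentiable at $t_j,$ on the $i$th core we have, uniformly,
\begin{equation*}
F:=\lambda^*/y^\pm-1=g'(t_j)\sigma\xi_{ij}/y^\pm+o(\sigma).
\end{equation*}
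Thus $|F|\leq r:=CL^{5/4}\sigma$ and $\ex F=o(\sigma).$ Join the $k$ cores of $G^\pm$ end to end and rescale them to $[0,1].$ Lemma \ref{cox} applies with $\nu=ny^\pm\mu(G^\pm)\leq Cn,$ and with $\beta(v)=r$ for $v\leq1/k$ and $\beta(v)=|\ex F|$ otherwise. It gives
\begin{equation*}
\ex_0[-\log D^\pm]\leq C\nu^2r^4/k+C\nu(\ex F)^2\leq CU/L^2+o(U)
\end{equation*}
and $\operatorname{Var}_0(\log D^\pm)\leq C_jU.$ By Chebyshev's inequality there is a constant $C_0,$ independent of $j,$ such that
\begin{equation*}
\pp_0(D_n\geq e^{-u})\to1,\qquad u=C_0U/L^2.
\end{equation*}

\emph{Step 4: two negligible sets.} Put
\begin{equation*}
H=\frac{\underline gL\sigma}{16\sqrt{C_0}},\qquad\Gamma(y)=\med\{-H,\,y-y^-,\,H\}.
\end{equation*}
Let $\Gamma^\pm(w)$ and $\Lambda^\pm(w)$ be the averages over $G^\pm$ of $\Gamma(\lambda_w)$ and of $\lambda_w.$

With prior probability at least $1-2e^{-2u}$ we have $|\zeta_j'|\leq2\sqrt u,$ that is, $|V^+-V^-|\leq2\sqrt{C_0}\,\sigma/L.$ Condition on such values of $V^\pm.$ The total variation distance between the normal laws with means $V^\pm$ and variance $\sigma^2$ is at most $\sqrt{C_0}/L.$ The conditional means of $\Gamma^+$ and $\Gamma^-$ therefore differ by at most $2H\sqrt{C_0}/L=\underline g\sigma/8.$ Each $\Gamma^\pm$ is an average of $k$ conditionally independent variables bounded by $H,$ so Hoeffding's inequality gives, for large $L,$
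\begin{equation*}
\Pi\big(|\Gamma^+-\Gamma^-|>\underline g\sigma/4\big)\leq2e^{-2u}+2e^{-ck/L^2}\leq4e^{-2u}.
\end{equation*}
This is the first negligible set.

The second consists of those $w$ for which $|\Lambda^\pm-y^\pm|>\underline g\sigma/8$ for one of the two signs. Consider the test that rejects when $N(G^\pm)/(n\mu(G^\pm))$ differs from $y^\pm$ by more than $\underline g\sigma/16$ for one of the signs. By Bernstein's inequality and the stochastic monotonicity of Poisson laws, both its errors are at most $4e^{-cmU}.$ This is at most $4e^{-2u}$ once $mL^2$ is large.

\emph{Step 5: conclusion.} Let $w$ lie outside both sets. By \eqref{step}, $|\Lambda^+-\Lambda^-|\geq3\underline g\sigma/4,$ whereas $|\Gamma^+-\Gamma^-|\leq\underline g\sigma/4.$ Hence the function
\begin{equation*}
e_w=|\lambda_w-y^--\Gamma(\lambda_w)|=(|\lambda_w-y^-|-H)_+
\end{equation*}
has average at least $\underline g\sigma/4$ over one of the sets $G^\pm.$ We may assume that $2\overline g\sigma\leq H\leq1.$ At the points of $G^\pm$ where $e_w>0$ we then have $|\lambda_w-\lambda_0|\geq\max(e_w,H/2),$ and consequently
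\begin{equation*}
(\sqrt{\lambda_w}-\sqrt{\lambda_0})^2\geq c\,|\lambda_w-\lambda_0|\min(|\lambda_w-\lambda_0|,1)\geq cHe_w.
\end{equation*}
Integration gives $d^2(\lambda_w,\lambda_0)\geq cmH\sigma\geq cm\sqrt L\,\eps^2.$ We choose $L$ so large that the right-hand side exceeds $j^2\eps^2.$ We then choose $n_j$ so large that the expectation in \eqref{fail} is at most $1/j.$
\end{proof}

\begin{rem}
A monotone locally Lipschitz link has only tame positive values. So has a locally Lipschitz link that tends to infinity in both directions, such as $g(t)=t^2.$ By contrast, the level $2$ is not tame for $g(t)=2+\cos(t^2).$ By Theorem \ref{iff}, boundedness and analyticity of the link are thus no substitute for the Lipschitz condition. \qed
\end{rem}

\begin{rem}
Theorem \ref{iff} says nothing about a level that is attained only at points near which $g$ has no Lipschitz inverse, such as a smooth global maximum. Tameness is sufficient at such levels, and we do not know whether it is necessary. \qed
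\end{rem}

\section{Examples of the prior}
\label{priors}

From now on $\mathcal{X}=[0,1]$ and $\mu$ is Lebesgue measure.

\begin{exam}
Let $g(t)=e^t,$ and let $W$ be the modified Riemann-Liouville process with parameter $\beta>0$ from Example 1 in \cite{gs13}. If $\log\lambda_0$ is $\beta$-H\"older, then $\phi_{w_0}(\eps)=O(\eps^{-1/\beta})$ by Theorem 4.3 in \cite{vdv08}. Theorem \ref{suff} gives the minimax rate $n^{-\beta/(2\beta+1)}.$ More generally, for intensities bounded away from zero the exponential link obeys the same bound as a Lipschitz link, whatever the process $W.$ This addresses the question in Remark 4 of \cite{gs13}. \qed
\end{exam}

The process in the proof of Theorem \ref{iff} is tailored to the link. We now show that a loss also occurs for the simplest Riemann-Liouville prior, and determine its size. Let
\begin{equation*}
W(x)=\xi+B(x),
\end{equation*}
where $B$ is a standard Brownian motion and $\xi$ is an independent standard normal variable. If $w_0$ is H\"older of order $1/2,$ then $\phi_{w_0}(\eps)=O(\eps^{-2})$ by Theorem 4.1 in \cite{vdv08}. Tame links therefore give the rate $n^{-1/4}.$ For $q\geq0,$ let $\mathcal{G}_q$ be the class of links that are bounded away from zero and infinity and satisfy, for some $C,$
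\begin{equation*}
|g(s)-g(t)|\leq C(1+|s|+|t|)^q|s-t|,\qquad s,t\in\rr.
\end{equation*}

\begin{thm}
\label{bm}
Let $W=\xi+B.$
\begin{enumerate}[(i)]
\item Let $0\leq q<3,$ $g\in\mathcal{G}_q,$ and let $w_0$ be H\"older of order $1/2.$ Then \eqref{rate} holds with $\eps_n=n^{-(3-q)/12}.$
\item Let $0<q<3,$ $\lambda_0\equiv2$ and
\begin{equation*}
g(t)=2+(1+t^2)^{-(3-q)/6}\cos\big(K|t|^{2+2q/3}\big),
\end{equation*}
where $K$ is a sufficiently large constant. Then $g\in\mathcal{G}_q,$ and for some $c>0,$
\begin{equation*}
\ex_0\,\Pi\big(d(\lambda_w,\lambda_0)\leq cn^{-(3-q)/12}\,\big|\,X^{(n)}\big)\to0.
\end{equation*}
\item Let $\lambda_0\equiv2.$ For the link $2+\cos(Kt^4)\in\mathcal{G}_3$ with $K$ sufficiently large, there is a $c>0$ such that
\begin{equation*}
\limsup_{n\to\infty}\ex_0\,\Pi\big(d(\lambda_w,\lambda_0)\leq c\,\big|\,X^{(n)}\big)\leq1/2.
\end{equation*}
For the link $2+\cos(|t|^b)$ with $b>4,$ this expectation tends to zero for some $c>0.$
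\end{enumerate}
\end{thm}

In (ii) and (iii) we have $\lambda_0=g\circ w_0$ for a constant function $w_0,$ which belongs to $\mathbb{H}.$ In particular, the rate in (ii) is exact. The proof needs two more lemmas. Let $P_k$ be the operator that averages a function over each of $k$ equal cells of $[0,1].$

\begin{lemma}
\label{chi}
Let $\lambda_0\leq\overline\lambda,$ where $\overline\lambda\geq1,$ and let $1\leq u\leq k\leq n^2/u.$ There is a test $\psi$ such that $\ex_0\psi\leq2/u,$ and such that $\ex_\lambda(1-\psi)\leq2e^{-2u}$ whenever $0\leq\lambda\leq\overline\lambda$ and
\begin{equation*}
\|P_k(\lambda-\lambda_0)\|_2^2\geq128\,\overline\lambda\sqrt{ku}/n.
\end{equation*}
\end{lemma}

The links in parts (ii) and (iii) are of the form $g=2+f,$ where
\begin{equation}
\label{f}
f=A\cos\Phi,\qquad A(t)=(1+t^2)^{-a/2},\qquad\Phi(t)=K|t|^b,
\end{equation}
with $0\leq a<1,$ $b>2$ and $K\geq1.$ The next lemma says that on a short cell $f(W)$ is unlikely both to have a very small average and to stay close to its zeros.

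\begin{lemma}
\label{quiet}
There is an absolute constant $\theta>0$ with the following property. For $f$ as in \eqref{f} there is an $h_0>0$ such that, for all $h\leq h_0$ and $z\in\rr,$ the process $Y_s=z+\sqrt hB(s)$ satisfies both
\begin{equation}
\label{q12}
\left|\int_0^1f(Y_s)\dd s\right|\leq\theta\sqrt h\qquad\text{and}\qquad\int_0^1\cos^2\Phi(Y_s)\dd s\leq\theta
\end{equation}
with probability at most $1/16.$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{bm}]
We use throughout that $\Pi(\|w\|_\infty>x)\leq Ce^{-x^2/8},$ and that $d$ is equivalent to the $L_2$-distance for the links considered.

\emph{Part (i).} The link is Lipschitz near the range of $w_0.$ By Theorem \ref{vdv} and Lemma \ref{standard} (ii), $\pp_0(D_n\geq e^{-u})\to1$ for $u=C\sqrt n.$ Put $k=\lceil un^{q/3}\rceil.$ Since $q<3,$ we have $u\leq k\leq n^2/u$ for large $n.$

By Brownian scaling, $\|W-P_kW\|_2^2=k^{-2}\sum_{i\leq k}Q_i,$ where the $Q_i$ are independent copies of $Q=\int_0^1(B-\int B)^2\leq\int_0^1B^2.$ Jensen's inequality gives $\ex e^{Q/4}\leq\sqrt2.$ Hence
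\begin{equation*}
\Pi(\|w-P_kw\|_2^2>12/k)\leq e^{-3k}2^{k/2}\leq e^{-2u}.
\end{equation*}
Together with Lemma \ref{chi}, this shows that outside a negligible set
\begin{equation*}
\|w\|_\infty\leq4\sqrt u,\qquad\|w-P_kw\|_2^2\leq12/k,\qquad\|P_k(\lambda_w-\lambda_0)\|_2^2\leq C\sqrt{ku}/n.
\end{equation*}
The function $g(P_kw)$ is constant on each cell, so for such $w,$
\begin{equation*}
\|\lambda_w-P_k\lambda_w\|_2^2\leq\|g(w)-g(P_kw)\|_2^2\leq Cn^{q/2}/k.
\end{equation*}
Also $\|\lambda_0-P_k\lambda_0\|_2^2\leq C/k.$ It follows that
\begin{equation*}
\|\lambda_w-\lambda_0\|_2^2\leq C\big(n^{q/2}/k+\sqrt{ku}/n\big)\leq Cn^{-(3-q)/6}.
\end{equation*}

\emph{Parts (ii) and (iii).} In (ii) we have $a=1-q/3$ and $b=2+2q/3$ in \eqref{f}. Thus $b-1-a=q,$ which gives $g\in\mathcal{G}_q,$ and $2a+b=4.$ In (iii) we have $a=0$ and $b\geq4.$ Put
\begin{equation*}
T=\tau n^{1/4},\qquad u=4T^2,
\end{equation*}
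where $\tau>0$ is a small absolute constant to be fixed below. Constants $C$ do not depend on $K.$

We first bound $D_n$ from below, using paths at a height of order $T.$ Let $\chi:\rr\to[0,1]$ be smooth, equal to one on $[1,4]$ and supported in $[1/2,5].$ Put $\overline A(t)=\chi(t/T)A(t)$ and $\overline f=\overline A\cos\Phi,$ and set
\begin{equation*}
r=\tfrac12(T/2)^{-a},\qquad\omega=KT^{b-1}.
\end{equation*}
On $[T/2,5T]$ the derivatives of orders $0,1,2$ of $\overline A$ are bounded by $Cr,$ and those of $1/\Phi'$ by $C/\omega.$ Let $\varphi_v$ be the centred normal density with variance $v\leq1.$ Its derivatives of orders $0,1,2$ have $L_1$-norms at most $C/v.$ Two integrations by parts give, for every $z\in\rr$ and with $G=\overline A\,\varphi_v(\cdot-z),$
\begin{equation*}
\left|\int\overline f(t)\varphi_v(t-z)\dd t\right|\leq\left\|\left(\frac1{\Phi'}\Big(\frac G{\Phi'}\Big)'\right)'\right\|_1\leq\frac{Cr}{\omega^2v}.
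\end{equation*}
Condition on $\xi\in[2T,2T+1],$ an event of probability at least $e^{-3T^2}$ for large $n.$ By the Markov property, Lemma \ref{cox} applies to $F=\overline f(W)/2$ with $\nu=2n$ and $\beta(v)=Cr\min(1,\omega^{-2}v^{-1}).$ Denote the resulting averaged likelihood ratio by $\overline D.$ We obtain $\operatorname{Var}_0(\log\overline D)\leq CnT^{-2a}$ and
\begin{equation*}
\ex_0[-\log\overline D]\leq Cn^2r^4\omega^{-2}\leq\gamma_nT^2,\qquad\gamma_n=CK^{-2}\tau^{-4a-2b}n^{(4-2a-b)/2}.
\end{equation*}

If $2a+b=4,$ choose $K$ so large that $\gamma_n\leq1/10.$ In case (ii) the variance is $o(T^4),$ so $\pp_0(\overline D<e^{-T^2/4})\to0$ by Chebyshev's inequality. In case (iii) we use $\ex_0(\log\overline D)_+\leq\ex_0\overline D=1$ and Markov's inequality, and get
\begin{equation*}
\pp_0(\overline D<e^{-T^2/4})\leq4\gamma_n+4/T^2.
\end{equation*}
This is eventually below $1/2$ if $b=4,$ and tends to zero if $b>4.$

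The paths with $\|B\|_\infty>T$ contribute to $\overline D$ an amount whose expectation is at most $4e^{-T^2/2}.$ That amount is at most $e^{-T^2/3}$ with probability tending to one. All other paths stay in $[T,4T],$ where $\overline f=f.$ Therefore, up to an event of vanishing probability, $\overline D\geq e^{-T^2/4}$ implies
\begin{equation*}
D_n\geq e^{-3T^2}\big(e^{-T^2/4}-e^{-T^2/3}\big)\geq e^{-u}.
\end{equation*}

It remains to show that $\{w:d(\lambda_w,2)\leq cT^{-a}\}$ is negligible for some $c>0.$ Put $k=\lceil3u\rceil\leq4u$ and $h=1/k.$ Call a cell \emph{quiet} if the path $w$ on it, with time rescaled to $[0,1],$ satisfies both inequalities in \eqref{q12}. By Lemma \ref{quiet} and the Markov property, the prior probability that at least half of the cells are quiet is at most $2^k16^{-k/2}\leq e^{-2u}.$ Applying also Lemma \ref{chi} with $\overline\lambda=3,$ we see that outside a negligible set fewer than half of the cells are quiet and
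\begin{equation*}
\|w\|_\infty\leq8T,\qquad\|P_kf(w)\|_2^2\leq768\,u/n.
\end{equation*}
If $k/4$ or more cells violated the first inequality in \eqref{q12}, we would have
\begin{equation*}
\|P_kf(w)\|_2^2\geq\frac{\theta^2}{4k}\geq\frac{\theta^2}{16u}.
\end{equation*}
Since $u^2/n=16\tau^4,$ we can fix $\tau,$ depending only on $\theta,$ so that this is impossible. Then at least $k/4$ cells violate the second inequality, and
\begin{equation*}
\|\lambda_w-2\|_2^2\geq A(8T)^2\int_0^1\cos^2\Phi(w(x))\dd x\geq A(8T)^2\,\theta/4\geq cT^{-2a}.
\end{equation*}
As $T^{-a}$ is a constant multiple of $n^{-a/4},$ this proves (ii) and (iii).
\end{proof}

\begin{rem}
Part (i) does not come from the entropy condition. On the paths that matter, the Lipschitz constant of $g$ is of order $n^{q/4}.$ Inserting this constant in the argument of \cite{gs13} gives the rate $n^{-(1-q)/4},$ and covering the sieve at a finer scale improves it only to $n^{-(2-q)/8}.$ The exponent $(3-q)/12$ arises because the whole class of alternatives can be tested at once, at a smaller distance than that at which its members can be estimated. \qed
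\end{rem}

\appendix
\section{ }
\label{appendix}

\begin{proof}[Proof of Lemma \ref{standard}]
For part (i), bound the integrand on the left-hand side of \eqref{negl} by $\psi+(1-\psi)e^u\int_ER_n(\lambda_w)\dd\Pi(w)$ and apply Fubini's theorem.

For part (ii), let $\overline\ell$ be the mean of $\log(\lambda_w/\lambda_0)$ under the prior conditioned on $\|\lambda_w-\lambda_0\|_\infty\leq C\eps_n.$ On this set $|\log(\lambda_w/\lambda_0)|\leq C\eps_n$ and $\lambda_w-\lambda_0-\lambda_0\log(\lambda_w/\lambda_0)\leq C\eps_n^2.$ By Jensen's inequality,
\begin{equation*}
\log D_n\geq-Cn\eps_n^2+\int\overline\ell\,(\mathrm{d}N-n\lambda_0\dd\mu).
\end{equation*}
The integral has mean zero and variance $O(n\eps_n^2),$ so Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cox}]
Adding a point to $N$ multiplies $D$ by a number in $[1-r,1+r],$ and so changes $\log D$ by at most $2r.$ The Poincar\'e inequality for Poisson processes (Theorem 18.7 in \cite{last18}) states that $\operatorname{Var}\Psi(N)\leq\nu\int_0^1\ex(\Psi(N+\delta_t)-\Psi(N))^2\dd t$ for square integrable $\Psi(N).$ This gives the variance bound.

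For the mean, put
\begin{equation*}
\Lambda_{s,t}=\exp\left(\int_{[s,t)}\log(1+F)\dd N-\nu\int_s^tF_v\dd v\right),\qquad\widehat F_t=\frac{\ex_F[F_t\Lambda_{0,t}]}{\ex_F\Lambda_{0,t}}.
\end{equation*}
The function $t\mapsto\log\ex_F\Lambda_{0,t}$ jumps by $\log(1+\widehat F_t)$ at the points of $N$ and has derivative $-\nu\widehat F_t$ almost everywhere between them. Since $\widehat F_t$ depends only on the points before $t$ and $|\widehat F_t|\leq1/2,$
\begin{equation}
\label{chain}
\ex[-\log D]=\nu\int_0^1\ex\big[\widehat F_t-\log(1+\widehat F_t)\big]\dd t\leq\nu\int_0^1\ex\widehat F_t^2\dd t.
\end{equation}

Let $\ell=1/(\nu r^2)\leq1.$ Fix $t,$ put $s=(t-\ell)_+$ and condition on the points of $N$ in $[0,s).$ Let $Q$ be the probability measure for $F$ with density proportional to $\Lambda_{0,s}.$ This density is $\mathcal{F}_s$-measurable, so $|Q[F_t|\mathcal{F}_v]|\leq\beta(t-v)$ for $s\leq v<t.$ We have $\widehat F_t=Q[F_t\Lambda_{s,t}]/Q[\Lambda_{s,t}].$ Take three independent copies under $Q,$ marked by primes. Jensen's inequality gives
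\begin{equation*}
\widehat F_t^2\leq Q[F_t\Lambda_{s,t}]^2\,Q[\Lambda_{s,t}^{-2}]=Q^{\otimes3}\big[F_tF_t'\,\Lambda_{s,t}\Lambda_{s,t}'(\Lambda_{s,t}'')^{-2}\big].
\end{equation*}
The expectation of the right-hand side over the points in $[s,t)$ is $Q^{\otimes3}[F_tF_t'Y_t],$ where
\begin{equation*}
Y_v=\exp\left(\nu\int_s^v\Xi\right),\qquad\Xi=\frac{(1+F)(1+F')}{(1+F'')^2}-1-F-F'+2F''.
\end{equation*}
The constant and linear terms in $\Xi$ cancel. Hence $|\Xi|\leq Cr^2,$ and $Y_v\leq C$ on $[s,t].$ Write $Y_t=1+\nu\int_s^t\Xi_vY_v\dd v,$ and in the integrand condition the three copies on their pasts at time $v.$ This gives
\begin{equation*}
\ex\widehat F_t^2\leq\beta(t\wedge\ell)^2+\frac C\ell\int_0^\ell\beta(v)^2\dd v.
\end{equation*}
As $\beta$ is non-increasing, $\int_0^1\beta(t\wedge\ell)^2\dd t\leq2\ell^{-1}\int_0^\ell\beta(v)^2\dd v.$ Substitution in \eqref{chain} proves the lemma.
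\end{proof}

\begin{proof}[Proof of Lemma \ref{chi}]
Let $N_i$ be the number of points of $N$ in the $i$th cell. Let $\nu_i^0$ and $\nu_i$ be its means under $\lambda_0$ and $\lambda.$ Both are at most $p=\overline\lambda n/k.$ Put $\Delta_i=\nu_i-\nu_i^0$ and $\kappa=p\sqrt{ku}.$ The separation condition reads $\|\Delta\|^2=\sum_i\Delta_i^2\geq128\kappa.$ Let $\psi$ reject when
\begin{equation*}
S=\sum_i\big[(N_i-\nu_i^0)^2-N_i\big]>\kappa.
\end{equation*}
Under $\lambda_0$ the statistic $S$ has mean zero and variance $2\sum_i(\nu_i^0)^2\leq2\kappa^2/u.$ Hence $\ex_0\psi\leq2/u.$

Under $\lambda$ write $S=S'+2S''+\|\Delta\|^2,$ where
\begin{equation*}
S'=\sum_i\big[(N_i-\nu_i)^2-N_i\big],\qquad S''=\sum_i\Delta_i(N_i-\nu_i).
\end{equation*}
The terms of $S'$ are independent and centred, have variance at most $2p^2,$ and are bounded below by $-p-1/4.$ Put $s=u/\kappa.$ The conditions on $k$ give $sp\leq1$ and $s\leq1.$ Since $e^x\leq1+x+x^2$ for $x\leq5/4,$ we get $\ex_\lambda e^{-sS'}\leq e^{2s^2kp^2}=e^{2u}.$ Thus $\pp_\lambda(S'\leq-4\kappa)\leq e^{-2u}.$

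Next put $s'=1/(8p).$ Then $|s'\Delta_i|\leq1/8,$ so $\ex_\lambda e^{-s'S''}\leq\exp(s'^2p\|\Delta\|^2),$ and
\begin{equation*}
\pp_\lambda\big(S''\leq-\|\Delta\|^2/4\big)\leq\exp\big(-\|\Delta\|^2/(64p)\big)\leq e^{-2\sqrt{ku}}\leq e^{-2u}.
\end{equation*}
Outside these two events, $S>\|\Delta\|^2/2-4\kappa>\kappa.$
\end{proof}

\begin{proof}[Proof of Lemma \ref{quiet}]
Fix $R\geq1$ with $\pp(\|B\|_\infty>R)\leq1/32.$ It suffices to show that the probability of \eqref{q12} together with $\|B\|_\infty\leq R$ is at most $1/32.$ On the latter event $Y$ stays in $I=[z-R\sqrt h,z+R\sqrt h].$ We take $\theta\leq1/16.$

If $\Phi(z)\leq1$ and $h_0$ is small, then $\Phi\leq\pi/3$ on $I,$ and the second inequality in \eqref{q12} fails. Assume therefore that $\Phi(z)>1,$ that is, $|z|>K^{-1/b}.$ For small $h_0$ we then have $\Phi\geq1/2$ and $1/2\leq\Phi'/\Phi'(z)\leq2$ on $I.$ Put $\Omega=|\Phi'(z)|\sqrt h.$

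Suppose first that $\Omega\geq1/(16R).$ The map $y\mapsto\Phi(z+\sqrt hy)$ is monotone on $[-R,R],$ with slope between $\Omega/2$ and $2\Omega$ in absolute value. Hence the set of $y\in[-R,R]$ with $\cos^2\Phi(z+\sqrt hy)\leq4\theta$ has measure at most $C\sqrt\theta(R\Omega+1)/\Omega\leq CR\sqrt\theta.$ The second inequality in \eqref{q12} forces $B(s)$ to lie in this set for a set of times $s\in[1/2,1]$ of measure at least $1/4.$ At these times the density of $B(s)$ is at most one. By Fubini's theorem and Markov's inequality, the probability in question is at most $CR\sqrt\theta.$

Suppose next that $\Omega<1/(16R).$ Then $\Phi$ varies by at most $1/4$ on $I.$ The second inequality in \eqref{q12} can hold only if $|\cos\Phi|\leq1/4$ somewhere on $I,$ and in that case $|\cos\Phi|\leq1/2$ on all of $I.$ On $I$ we also have $|\Phi'(t)|=b\Phi(t)/|t|\geq1/|t|$ and $|A'(t)|\leq A(t)/|t|\leq A(t)|\Phi'(t)|.$ Considering $|t|\leq1$ and $|t|>1$ separately, and using $b-1>a,$ we find that $A|\Phi'|\geq2^{-1/2}$ on $I.$ Consequently
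\begin{equation*}
|f'|\geq\left(\frac{\sqrt3}2-\frac12\right)A|\Phi'|\geq\frac15\quad\text{on }I,
\end{equation*}
and $f'$ has constant sign there. Write $B(s)=B^\circ(s)+sB(1),$ where the bridge $B^\circ$ is independent of $B(1).$ Given $B^\circ,$ the values of $B(1)$ for which $\|B\|_\infty\leq R$ form an interval. On this interval $\int_0^1f(Y_s)\dd s$ is a monotone function of $B(1),$ with slope at least $\sqrt h/10$ in absolute value. The first inequality in \eqref{q12} thus confines $B(1)$ to an interval of length $20\theta,$ which has probability at most $20\theta.$

In both cases the bound is at most $1/32$ when $\theta$ is a sufficiently small absolute constant.
\end{proof}

\end{document}
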